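\documentclass{amsart}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{conj}{Conjecture}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}
\title{A short proof of the Chv\'atal--Janson conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $n\geq 2$, and let $q_m$ be the probability that a binomial random
variable with parameters $n$ and $m/n$ is at most $m$, for
$m=0,\ldots,n$. We give a short proof of the known fact, conjectured by
Chv\'atal and Janson, that $q_m$ strictly decreases until $m$ reaches the
integer nearest to $2n/3$ and strictly increases afterwards. For
$1\leq m\leq n-2$, two integrations by parts turn $q_m-q_{m+1}$ into the
integral of a function of constant sign. The first and last differences
are trivial.
\end{abstract}

\maketitle

\section{Introduction}

Write $B(n,p)$ for a binomial random variable with parameters $n$ and $p$,
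and put
\[
q_m=P\big(B(n,m/n)\leq m\big),\qquad m=0,\ldots,n.
\]
Numerical experiments led Va\v{s}ek Chv\'atal to the following statement,
recorded by Janson (2021).

\begin{conj}[Chv\'atal]
If $n\geq2$, the minimum of $q_0,\ldots,q_n$ is attained at the index
nearest to $2n/3$.
\end{conj}

Bounds on probabilities of this kind are used in learning theory and in the
analysis of algorithms; see Greenberg and Mohri (2014) and Doerr (2018).
Janson (2021) further conjectured that the sequence has no other local
minimum. Both assertions are now known to be true, and they are contained in
the next theorem. Its two cases are exhaustive, because $2n/3$ is never of
the form $m+\frac12$.

\begin{thm}\label{main}
Let $n\geq2$. Then:
\begin{itemize}
\item[$i)$] $q_m$ attains its minimum at the integer nearest to $2n/3$, and
only there;
\item[$ii)$] for $0\leq m\leq n-1$, we have $q_m>q_{m+1}$ if
$m+\frac12<2n/3$, and $q_m<q_{m+1}$ if $m+\frac12>2n/3$.
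\end{itemize}
\end{thm}

Rigollet and Tong (2011) showed that $q_m$ decreases in the range
$m\leq n/2$. Janson (2021) obtained Theorem~\ref{main} for large $n$ from an
Edgeworth expansion. The problem was then settled for all $n\geq2$ by
Barabesi, Pratelli and Rigo (2023) and by Sun (2021). We have not had access
to the text of Sun's paper, so we compare our argument with that of
Barabesi, Pratelli and Rigo, in its 2021 preprint version. They reduce
$q_m\geq q_{m+1}$ to an integral inequality, prove that the integral is
monotone in $m$, and estimate it on both sides of $2n/3$ according to the
residue of $n$ modulo $3$. This last step requires truncated series, lengthy
polynomial computations and separate checks of small cases.

Our starting point, formula \eqref{start} below, is a form of their
reduction, which in turn follows the approach of Rigollet and Tong. We derive
it in a few lines. The contribution of this note is the identity of
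Lemma~\ref{identity}, whose integrand has the desired sign at every point of
$(0,1)$. Consequently, no integral has to be evaluated or approximated, and
the monotonicity in $m$, the residue classes, the series and the numerical
checks all become unnecessary.

\section{Notation and preliminaries}

Throughout this section, $m$ is an integer with $1\leq m\leq n-2$, and
$k=n-m-1$, so that $k\geq1$. Let $c=\binom{n-1}{m}n^{1-n}$ and, for
$t\in[0,1]$, let
\[
f(t)=(m+t)^m(k+1-t)^k,\qquad w(t)=(m+t)^{m-1}(k+1-t)^{k-1}.
\]
Since $w>0$, we may also define $h=kw'/w$.

Termwise differentiation of the binomial distribution function gives a
telescoping sum, and hence the classical formula
\[
\frac{d}{dp}P\big(B(n,p)\leq m\big)=-n\binom{n-1}{m}p^m(1-p)^k .
\]
Thus $F(t)=P\big(B(n,(m+t)/n)\leq m\big)$ satisfies $F'=-cf$. Moreover,
$q_m=F(0)$ and
\[
q_{m+1}=F(1)+\binom{n}{m+1}\frac{(m+1)^{m+1}k^k}{n^n}=F(1)+cf(1).
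\]
Subtracting, we get
\begin{equation}\label{start}
q_m-q_{m+1}=c\Big(\int_0^1f(t)\,dt-f(1)\Big).
\end{equation}

\begin{lem}\label{identity}
For $1\leq m\leq n-2$,
\begin{equation}\label{key}
q_m-q_{m+1}=c\int_0^1t(1-t)\,w(t)\,\big[\,2k-m+t\,h(t)\,\big]\,dt .
\end{equation}
\end{lem}

\begin{proof}
We have $f'(t)=\big(m(1-t)-kt\big)w(t)$. An integration by parts in
\eqref{start} therefore gives
\[
q_m-q_{m+1}=-c\int_0^1tf'(t)\,dt
=c\int_0^1\big(kt^2-mt(1-t)\big)\,w(t)\,dt .
\]
Now write
\begin{equation}\label{split}
kt^2-mt(1-t)=(2k-m)\,t(1-t)-k\,\big(t^2(1-t)\big)' .
\end{equation}
As $t^2(1-t)$ vanishes at $0$ and $1$, and $kw'=wh$, a second integration by
parts yields
\[
-k\int_0^1\big(t^2(1-t)\big)'\,w(t)\,dt=\int_0^1t^2(1-t)\,w(t)\,h(t)\,dt ,
\]
and \eqref{key} follows.
\end{proof}

\begin{lem}\label{bounds}
For $1\leq m\leq n-2$ and $0<t<1$,
\[
1-\frac{2k}{m}<h(t)<2-t .
\]
\end{lem}

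\begin{proof}
By logarithmic differentiation,
\[
h(t)=k\Big(\frac{m-1}{m+t}-\frac{k-1}{k+1-t}\Big)
=\frac{k(2-t)}{k+1-t}-\frac{k(1+t)}{m+t}.
\]
On the right, the first fraction lies in $[1,2-t]$, because
$k\leq k+1-t\leq k+k(1-t)$. The second lies in $(0,2k/m)$.
\end{proof}

\section{Proof of the Chv\'atal--Janson conjecture}

We begin with part $ii)$ of Theorem~\ref{main}. Since $q_0=q_n=1$, while
$q_m<1$ for $0<m<n$, we have $q_0>q_1$ and $q_{n-1}<q_n$. This is the claim
for $m=0$ and $m=n-1$.

Let $1\leq m\leq n-2$. The integer $2k-m=2n-3m-2$ is nonnegative if
$m+\frac12<2n/3$, and is at most $-1$ if $m+\frac12>2n/3$. For $0<t<1$,
Lemma~\ref{bounds} gives, in the first case,
\[
2k-m+t\,h(t)>(2k-m)\Big(1-\frac tm\Big)\geq0,
\]
and, in the second case,
\[
2k-m+t\,h(t)<-1+t(2-t)=-(1-t)^2<0 .
\]
By Lemma~\ref{identity}, $q_m>q_{m+1}$ in the first case and $q_m<q_{m+1}$
in the second. This proves $ii)$.

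Finally, let $m^*$ be the integer nearest to $2n/3$, so that
$m^*-\frac12<2n/3<m^*+\frac12$. Then $ii)$ says that
$q_0>\cdots>q_{m^*}<\cdots<q_n$, which proves $i)$. \qed

\begin{rem}
The decomposition \eqref{split} shows where the number $2/3$ comes from. On
$[0,1]$, the integral of $t^2$ is twice that of $t(1-t)$. Hence $2k-m$ is the
only coefficient of $t(1-t)$ that leaves a remainder with zero integral,
which is what allows us to integrate by parts without boundary terms. This
coefficient vanishes when $m=\frac23(n-1)$.
\end{rem}

\end{document}
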